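# Envy-Freeness in Learning: Optimal Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items of $m$ types arrive over $T$ rounds and are divided among $n$ players, whose mean values must be learned from bandit feedback. With high probability, the division has to be envy-free in expectation in every round. The optimal regret was known to scale as $T^{2/3}$ when $n$ and $m$ are treated as constants. We determine its dependence on the number of players at every horizon. For any fixed $m$ above an absolute constant, the minimax regret is
$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{n^3T}+(nT)^{2/3}\big\}\Big).$$

The cubic term comes from the chaining phenomenon that Joseph, Kearns, Morgenstern and Roth found in fair bandits. A chain of players who are hard to tell apart can force every envy-free learner to treat everyone alike for nearly $n^3$ rounds.

Our main result is that chains can do no more harm than this, even when bundles are multidimensional and some values are known far better than others. Solving one linear program per round gives regret $\tilde O(\sqrt{n^3mT}+(n^2m)^{1/3}T^{2/3})$ for all $n$, $m$ and $T$.

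## 1 Introduction

A food bank that distributes perishable donations must decide where each one goes before it knows how much each pantry would benefit. It learns a pantry's needs only by sending it food. Meanwhile, no pantry should have reason to prefer the treatment given to another. Procaccia, Schiffer and Zhang (2024) formalized this as a bandit problem in which the learner maximizes welfare subject to *envy-freeness in expectation* in every round. They proved that the optimal regret is of order $T^{2/3}$, up to logarithms.

Their bounds treat the number $n$ of players as a constant, and so leave a basic question open. How many items must arrive before a learner with $n$ players can do better than a lottery, and how quickly can it improve after that? Without the constraint, about $n$ items of each type suffice.

### 1.1 Envy-Freeness and Chaining

Our starting point is an idea of Joseph, Kearns, Morgenstern and Roth (2016), who studied bandit algorithms that never favor a worse arm over a better one. Such an algorithm must treat two arms equally while their confidence intervals overlap. Equality is transitive, so it must treat a whole *chain* of overlapping intervals equally, even when the ends of the chain are far apart. With $k$ arms, this delays learning for about $k^3$ rounds.

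Procaccia et al. point out that this notion of fairness is incompatible with envy-freeness. Nevertheless, the same mechanism governs both problems. If two players' values for a good cannot yet be ordered, then giving one of them more of it may cause envy, however the other is compensated. The forced equality again spreads along chains.

Showing that nothing worse happens is harder. Bundles are vectors, so the players have no natural order. A change made to remove one player's envy can create envy elsewhere. Moreover, a player may be almost indifferent between her own bundle and one whose value to her has barely been measured, and measuring it is itself constrained.

### 1.2 Our Results

Mean values lie in $[1,\kappa]$, and regret is measured in expected welfare. Throughout, $O(\cdot)$ hides factors depending only on $\kappa$, and a tilde also hides logarithmic factors.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for $\kappa\ge7$ and $n,m,T\ge C_0$. The minimax regret $R^*$ of algorithms that are envy-free in all rounds with probability $1-1/T$ satisfies*
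$$R^*=\tilde O\Big(\min\big\{T,\ \sqrt{n^3mT}+(n^2m)^{1/3}T^{2/3}\big\}\Big).$$
*For fixed $m$, this is tight up to logarithms for every $n$ and $T$. When $T\ge n^5m$, it is tight in $m$ as well.*

For fixed $m$ there are thus three regimes, up to logarithms.

| Horizon | Minimax regret |
|---|---|
| $T\le n^3$ | $T$ |
| $n^3\le T\le n^5$ | $\sqrt{n^3T}$ |
| $T\ge n^5$ | $(nT)^{2/3}$ |

We do not determine the dependence on $m$ when $T<n^5m$. There, our bounds can differ by a factor of $\tilde O(\sqrt m)$.

Section 3 gives the algorithm, and Section 4 proves the cubic lower bound, which needs only two item types. Section 5 proves the structural theorem behind the algorithm. Its proof reads the multipliers of the envy constraints as the rates of a random walk on the players, and gives each player a bundle selected from along her walk. As a corollary, the worst-case welfare cost of staying envy-free under errors of size $\epsilon$ is $\tilde\Theta(n\epsilon)$. Section 6 proves the lower bound for long horizons.

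### 1.3 Other Related Work

The closest work is that of Procaccia et al. (2024). We use their model and their idea of optimizing over allocations that are envy-free throughout a confidence box. Their algorithm explores and then commits. Its analysis repairs the optimal allocation in up to $n^3$ steps, with a slack that shrinks along the way, and the resulting bounds do not track $n$ or $m$.

Schiffer and Zhang (2025) combine such constraints with optimism. For normalized values they obtain regret $\tilde O(\sqrt T)$ under the weaker requirement of proportionality, and show that $T^{2/3}$ remains necessary under envy-freeness.

Yamada et al. (2024) learn to maximize Nash welfare without per-round constraints. Li et al. (2026) and Dang et al. (2026) allocate indivisible goods from noisy values. Kannan et al. (2017) extend the chaining analysis to subsidies for myopic agents. None of these works addresses the regret studied here.

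On the technical side, Conitzer et al. (2021) turn approximately incentive compatible mechanisms into exact ones, at a cost linear in the number of types. Their transformation knows the values, whereas our allocation must work for a whole box of them. Treating multipliers of incentive constraints as flows that induce virtual values is standard (Myerson, 1981; Cai, Devanur and Weinberg, 2016), and we do so in Sections 5 and 6.

## 2 Preliminaries

In each round an item arrives whose type is uniform on $[m]$. Player $i$'s value for an item of type $k$ is an unknown mean $\mu_{ik}\in[1,\kappa]$ plus independent 1-sub-Gaussian noise. Our lower bounds use standard Gaussian noise.

Let $\nu=(1/m,\dots,1/m)$. An **allocation** is a list of bundles $x_1,\dots,x_n\in\mathbb R_+^m$ with $\sum_ix_i=\nu$. Here $x_{ik}$ is the probability that the item has type $k$ and goes to player $i$. In round $t$ the algorithm chooses an allocation $x^t$. A pair $(i,k)$ is drawn from it, and the algorithm observes the pair and that player's value. The **uniform** allocation has $x_i=\nu/n$.

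The **welfare** of $x$ is $W(x)=\sum_i\langle\mu_i,x_i\rangle$. The allocation is **envy-free** if $\langle\mu_i,x_i-x_j\rangle\ge0$ for all $i,j$. Let $\mathrm{OPT}$ be the largest welfare of an envy-free allocation. The **regret** is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}-W(x^t)\big).$$
Procaccia et al. omit the factor $1/m$ in $\nu$, so their regret is $m$ times ours.

**Definition 1 ($\delta$-envy-free).** An algorithm is $\delta$-envy-free if, on every instance, with probability at least $1-\delta$ all of $x^1,\dots,x^T$ are envy-free.

**Definition 2 (Robustness).** For $s\in\mathbb R_+^{n\times m}$, an allocation is $s$-robust at $\mu$ if
$$\langle\mu_i,x_i-x_j\rangle\ge\langle s_i,|x_i-x_j|\rangle\qquad\text{for all }i,j.$$
Equivalently, it is envy-free for every matrix in the box $\mu\pm s$.

Absolute values and squares are taken entrywise, and $\langle s,x\rangle=\sum_{i,k}s_{ik}x_{ik}$. Envy-freeness gives $\|x_j\|_1\le\kappa\|x_i\|_1$ for all $i,j$. Hence every envy-free allocation satisfies
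$$\frac1{\kappa n}\le\|x_i\|_1\le\frac\kappa n.\tag{1}$$

### 2.1 Specializing to Two Classes of Items

Suppose the types are divided into *plain* and *special* ones. Everyone values plain items at 1, and player $i$ values special items at $1+\theta_i$. Let $y_i$ be the total mass of special items in $x_i$.

**Lemma 1.** *If $x$ is envy-free, then $(\theta_i-\theta_j)(y_i-y_j)\ge0$ for all $i,j$. If also all $y_i$ are equal, then $x$ has the same welfare as the uniform allocation.*

*Proof.* For the first claim, add the two envy constraints between $i$ and $j$. If $y_i=y_j$, those constraints force the plain masses to be equal too. ∎

So an allocation that is envy-free for all $\theta_i$ in given intervals has $y_i=y_j$ whenever the interiors of the two intervals meet. It is therefore constant along chains.

## 3 Envy-Free Allocation: An Algorithm

Our algorithm, ChainedShares, plays only allocations that are envy-free throughout its confidence box. In the setting of Section 2.1, this makes it treat chained players alike. Among these allocations it maximizes optimistic welfare plus a large bonus on the *squared* confidence widths.

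> **ChainedShares**$(\delta,T)$
>
> 1. Set $\gamma=\ln(4nmT/\delta)$ and $\alpha=\min\{1,\sqrt{n^3m/T}+(n^2m/T)^{1/3}\}$. Let $A$ be as in Theorem 4.
> 2. In each round $t$:
>    - Let $N_{ik}$ and $\hat\mu_{ik}$ be the number and mean of the past observations of $(i,k)$. Set $\epsilon_{ik}=\sqrt{2\gamma/N_{ik}}$.
>    - If some $\epsilon_{ik}>1/(8n)$, play the uniform allocation. (These rounds form the *warm-up*.)
>    - Otherwise, play an allocation maximizing $\langle\hat\mu+\epsilon+4A\epsilon^2,x\rangle$ among those that are $\epsilon$-robust at $\hat\mu$.

The maximization is a linear program with $O(n^2m)$ variables, and the uniform allocation is feasible for it. The next lemma is proved in Appendix A.

**Lemma 2.** *With probability at least $1-\delta$, we have $|\hat\mu_{ik}-\mu_{ik}|\le\epsilon_{ik}$ for all $i,k$ in all rounds. If $\delta\le1/T$, the warm-up has expected length $O(n^3m\gamma)$.*

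**Theorem 2.** *ChainedShares is $\delta$-envy-free.*

*Proof.* The uniform allocation is envy-free. On the event of Lemma 2, every other allocation played is envy-free throughout a box that contains $\mu$. ∎

**Theorem 3.** *If $\delta\le1/T$, then for all $n,m,T$, ChainedShares has regret*
$$R(T)=\tilde O\Big(\sqrt{n^3mT}+(n^2m)^{1/3}T^{2/3}\Big).$$

The proof rests on the following statement, which we establish in Section 5. It says that some robust allocation is either nearly optimal or very informative.

**Theorem 4.** *Let $\mu\in[1,\kappa]^{n\times m}$, $s\in[0,\frac1{4n}]^{n\times m}$ and $\alpha\in(0,1]$. For a large enough constant $C_\kappa$, put*
$$A=C_\kappa\Big(\frac{n^2}\alpha+\frac n{\alpha^2}\Big)\ln^3\frac{2n}\alpha .$$
*Then some allocation $x$ is $s$-robust at $\mu$ and satisfies $W(x)+A\langle s^2,x\rangle\ge\mathrm{OPT}-\alpha$.*

*Remark 1.* The widths are weighted by the allocation actually played, even though robustness also depends on each player's uncertainty about bundles that she does not hold. This is what lets us sum the bound over rounds. The two terms of $A$ produce the two terms of the regret.

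*Proof of Theorem 3.* If $\alpha=1$, the bound $R(T)\le\kappa T$ suffices, so assume $\alpha<1$.

Consider a round after the warm-up, on the event of Lemma 2. Apply Theorem 4 with $s=2\epsilon$. The resulting $x$ is $\epsilon$-robust at $\hat\mu$, and its objective value in the algorithm is at least $\mathrm{OPT}-\alpha$. The same then holds for $x^t$, so
$$\mathrm{OPT}-W(x^t)\le\alpha+\langle2\epsilon+4A\epsilon^2,x^t\rangle\le2\alpha+5A\langle\epsilon^2,x^t\rangle .$$
The last step uses $2\epsilon_{ik}\le\alpha+\epsilon_{ik}^2/\alpha$ and $A\ge1/\alpha$.

Given the past, $\langle\epsilon^2,x^t\rangle$ is the expected squared width of the pair drawn in round $t$. Over the rounds after the warm-up in which a given pair is drawn, its squared widths sum to at most $2\gamma(1+\ln T)$. Therefore
$$R(T)\le O(n^3m\gamma)+\kappa\delta T+2\alpha T+10Anm\gamma(1+\ln T).$$
Our choice of $\alpha$ gives $n^3m\le n^3m/\alpha\le\alpha T$ and $n^2m/\alpha^2\le\alpha T$. Thus $R(T)=\tilde O(\alpha T)$. ∎

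## 4 Envy-Free Allocation: A Cubic Lower Bound

We next show that the cubic term cannot be avoided.

**Theorem 5.** *Let $n\ge8$, $m\ge2$, $\kappa\ge2$, $T\ge128$ and $\delta\le1/T$. For an absolute constant $c>0$, every $\delta$-envy-free algorithm has, on some instance,*
$$R(T)\ge c\min\Big\{T,\sqrt{n^3T/\ln n}\Big\}-1.$$

The proof adapts the Bayesian argument of Joseph et al. Their prior makes neighboring arms tie. Envy-freeness permits tied players to hold different bundles, so our prior instead lets neighbors appear in either order. There are three steps.

1. While the special items are shared equally, the posterior on every player stays close to the prior.
2. The first unequal division therefore causes envy with constant posterior probability.
3. Equal division loses welfare in proportion to the length of the whole chain.

**Definition 3 (Prior over instances).** Call $\lfloor m/2\rfloor$ of the types special and the rest plain, so that each class has mass at least $1/3$. Let
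$$\beta=2\ln(16n),\qquad\Delta=\min\Big\{\frac1{4n},\sqrt{\frac n{4\beta T}}\Big\},\qquad\theta_i=\Delta\Big(\frac i2+b_i\Big),$$
where $b_1,\dots,b_n$ are independent uniform bits.

We include the algorithm's random bits in the history. The likelihood of the history factors over players, so the $b_i$ remain independent under the posterior. Let $\xi_i$ be the posterior log-odds of $b_i$, and let $\tau$ be the first round in which the $y_i$ are not all equal.

**Lemma 3.** *With probability at least $7/8$, all $|\xi_i|\le1$ at the start of every round $t\le\min\{\tau,T\}$.*

*Proof.* Condition on the bits. In a round before $\tau$, player $i$ receives a special item with probability at most $1/n$. If she does, $\xi_i$ changes by a Gaussian with mean $\pm\Delta^2/2$ and variance $\Delta^2$. Otherwise it does not change.

Since $\beta\ge1$ and $\beta\Delta\le1$, each such round multiplies the expectation of $e^{\pm\beta\xi_i}$ by at most
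$$1+\frac{e^{\beta^2\Delta^2}-1}n\le e^{2\beta^2\Delta^2/n}.$$
By the maximal inequality for nonnegative supermartingales, the probability that $\pm\xi_i$ exceeds 1 is at most $\exp(-\beta+2\beta^2\Delta^2T/n)\le e^{-\beta/2}=1/(16n)$. A union bound over players and signs finishes the proof. ∎

**Lemma 4.** *For every choice of the bits, $\mathrm{OPT}$ exceeds the welfare of the uniform allocation by at least $n\Delta/144$.*

*Proof.* Let $h=\lfloor n/2\rfloor$, and let $p\le2$ be a median of the numbers $1+\theta_i$. Start from the uniform allocation. Each of the $h$ players with the largest $\theta_i$ gains special mass $1/(6n)$ and gives up plain mass $p/(6n)$. Each of the $h$ players with the smallest $\theta_i$ makes the opposite trade.

Every player weakly prefers her own trade at price $p$, so the result is envy-free. Pairing $i$ with $i+n-h$ for $i\le h$ shows that welfare rises by at least
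$$\frac h{6n}\,\Delta\Big(\frac{n-h}2-1\Big)\ge\frac{n\Delta}{144}.\qquad∎$$

*Proof of Theorem 5.* Suppose $\tau\le T$ and all $|\xi_i|\le1$ at the start of round $\tau$. Let $i$ be the first index with $y_i\ne y_{i+1}$ in that round.

The outcomes $(b_i,b_{i+1})=(1,0)$ and $(0,1)$ each have posterior probability at least $(1+e)^{-2}\ge1/16$. They put $\theta_i$ and $\theta_{i+1}$ in opposite strict orders. By Lemma 1, one of them makes $x^\tau$ violate envy-freeness. Together with Lemma 3, this gives $\mathbb P[\tau\le T]\le\frac18+16\delta\le\frac14$.

So with probability at least $1/2$, we have $\tau>T$ and all allocations are envy-free. By Lemmas 1 and 4, every round then loses at least $n\Delta/144$. Other envy-free rounds have nonnegative regret. Runs with a violation contribute at least $-\delta T\ge-1$, because welfare lies in $[1,2]$. The regret averaged over the prior is thus at least $Tn\Delta/288-1$. ∎

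## 5 Smooth Selection Implies Cheap Robustness

We prove Theorem 4 by duality. The multipliers of the envy constraints define a random walk on the players, and the multipliers of the supply constraints put a price on each bundle of the optimal allocation. Each player will receive the bundle of someone visited by her walk.

Two requirements compete. The selected bundle should be cheap, which suggests taking the cheapest one visited. But a player should also have a fair chance of receiving any bundle on which she differs from her neighbors, so that her bonus pays for her uncertainty about it. We first construct a rule that meets both requirements.

### 5.1 Selecting a State from a Random Walk

Consider a finite set of states, with rates $w_{ij}\ge0$ for $i\ne j$ and stopping rates $\chi_i\ge0$. Let $r_i=\chi_i+\sum_jw_{ij}>0$. From state $i$, the walk moves to $j$ with probability $w_{ij}/r_i$ and otherwise ends. Assume that it ends almost surely, and write its path as $X_0,X_1,\dots,X_{\rm end}$.

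Put $B=\operatorname{diag}(r)-w$ and $\Gamma=B^{-1}$. Then $r_j\Gamma_{ij}$ is the expected number of visits to $j$ by a walk from $i$.

**Lemma 5.** *Suppose $\Gamma_{ii}\ge1/K$ for all $i$. Give each state a height $\zeta_i\in\{1,\dots,\zeta_{\max}\}$, and let $\Lambda\ge65\log_2(2\zeta_{\max})$ be an integer. Then there are a stochastic matrix $P$ and numbers $g_i,J_i\ge0$ with the following properties, where $F_{il}=\sum_jw_{ij}|P_{il}-P_{jl}|$, $C$ is an absolute constant, and $0/0=0$. For every $i$:*

- (a) $(BP)_{il}\le0$ *for all* $l\ne i$;
- (b) $\sum_lP_{il}\zeta_l\le\zeta_i-g_i/2+\Lambda$;
- (c) $\sum_j\Gamma_{ij}J_j\le2\,\mathbb E_i\,\zeta_{X_{\rm end}}$;
- (d) $\sum_lF_{il}\le CK\Lambda$;
- (e) $\sum_lF_{il}^2/P_{il}\le C\big(K^2\Lambda^2(1+g_i)+K\Lambda J_i\big)$.

*Proof.* **Step 1: rounding the heights.** Let $Z=\min_t\zeta_{X_t}$ and $g_i=\zeta_i-\mathbb E_iZ$. Define the quantiles
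$$y_u(i)=\min\{y:\mathbb P_i[Z\le y]\ge u\}.$$
Markov's inequality gives $0\le\zeta_i-y_u(i)\le g_i/u$.

Put $o_l=\zeta_l-y_{1/16}(l)$, and let $\omega_l$ be the largest power of two not exceeding $\max\{1,o_l/32\}$. The *key* $\bar\zeta_l$ is $\zeta_l$ rounded up to a multiple of $\omega_l$. Thus
$$\zeta_l\le\bar\zeta_l\le\zeta_l+o_l/32\le2\zeta_l .$$

Let $Z'=\min_ty_{1/16}(X_t)$. Stopping at the first time that $y_{1/16}(X_t)\le y$ shows that $\mathbb P_i[Z'\le y]\le16\,\mathbb P_i[Z\le y]$. Summing over integers $y<\zeta_i$ gives $\mathbb E_i[\zeta_i-Z']\le16g_i$. A visited state of height $Z$ has key at most $Z+(\zeta_i-Z')/32$. Therefore
$$\mathbb E_i\min_t\bar\zeta_{X_t}\le\zeta_i-g_i/2.\tag{2}$$

**Step 2: loops carry few keys.** Cut a walk from $i$ just before each return to $i$. This gives a geometric number of i.i.d. *excursions*, followed by a final piece that never returns. Call the concatenation of the excursions the *loop*; it may be empty.

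Write $y=y_{1/4}(i)$. Call the loop *good* if all its heights are at least $y$ and it has at most $\Lambda$ distinct keys. We claim that this has probability at least $1/2$.

The walk goes below height $y$ with probability less than $1/4$. With probability at most $1/4$, it visits a state whose chance of reaching $i$ is below $1/4$ and later returns to $i$. Suppose neither happens. Then every state $l$ on the loop has $\mathbb P_l[Z\le y]\ge1/16$, and so
$$0\le\zeta_l-y\le o_l<64\,\omega_l .$$
Its key is thus a multiple of $\omega_l$ in $[y,y+65\omega_l)$. There are 65 such keys for each of at most $\log_2(2\zeta_{\max})$ values of $\omega_l$. This proves the claim.

**Step 3: the rule.** A time is a *record* if its key is strictly smaller than all later keys. Write the records as $t_0<t_1<\cdots$ and their keys as $v_0<v_1<\cdots$. Then $v_0$ is the smallest key on the path, and the final time is the last record.

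The last record is an *anchor*. Every other record is an anchor independently with probability $1/\Lambda$. Also draw an independent $D\in\{1,\dots,2\zeta_{\max}\}$ with $\mathbb P[D\ge d]=1/d$ on this range.

A record is *kept* if it is an anchor, or if the key of the next anchor exceeds its own by more than $D$. We select the first kept time, and let $P_{il}$ be the probability that a walk from $i$ is in state $l$ at that time. In other words, we select the first anchor if its key is at most $v_0+D$, and otherwise we select $t_0$.

The selected key is at most $v_0+D$, and $\mathbb ED\le\Lambda$. So (2) gives (b).

Whether a time is kept depends only on $D$ and on the path and coins from that time on. Hence the rule is *consistent*: deleting an initial segment that ends before the selected time does not change the selection. For $l\ne i$ this gives $P_{il}\le\sum_j(w_{ij}/r_i)P_{jl}$, which is (a).

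Let $j_0=1$ if $t_0=0$ and the walk makes at least one move, and let $j_0=0$ otherwise. Define $J_i=r_i\mathbb E_i[v_{j_0}-v_0]$. By the Markov property, $\sum_j\Gamma_{ij}J_j$ is the expected sum of all increases between consecutive record keys on a walk from $i$. That sum is at most the final key, which gives (c).

**Step 4: an upper bound on $F$.** Fix $i$, and let $\tau$ be the time of the first return to $i$, or $\infty$ if there is none. Given the path, let $a_j$ be the probability that $t_j$ is the first kept time among the times $\ge1$. As an exception, set $a_0=1$ if $t_0=0$. Then $\sum_ja_j\le2$. Define
$$\phi_l=r_i\,\mathbb E_i\sum_{j:\,t_j<\tau}a_j\,\mathbf 1[X_{t_j}=l].$$

We claim that $F_{il}\le2\phi_l$. By consistency, for every state $i'\ne i$,
$$P_{i'l}\le P_{il}+\mathbb P_{i'}[\,l\text{ is selected before any visit to }i\,].$$
For $l\ne i$, this gives $\sum_{i'}w_{ii'}(P_{i'l}-P_{il})^+\le\phi_l$. By (a), the corresponding sum of negative parts is no larger. For $l=i$, it gives $P_{i'i}\le P_{ii}$, and so
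$$F_{ii}\le r_iP_{ii}-\sum_{i'}w_{ii'}P_{i'i}\le r_i\,\mathbb P_i[t_0=0]=\phi_i .$$

Next we bound $\mathbb P_i[t_0<\tau]$. The expected number of pieces of the walk that contain a record is $r_i\Gamma_{ii}\mathbb P_i[t_0<\tau]$. The number of such pieces is at most $1+\rho$, where $\rho$ counts the excursions whose smallest key is strictly below that of every later excursion.

By Step 2, $\mathbb P[\rho\ge\Lambda+1]\le1/2$. Read backwards, the excursions are still an i.i.d. sequence of geometric length, and $\rho$ counts its strict running minima. After each $\Lambda+1$ of these, the rest of the sequence is a fresh copy, which contributes at most its own number of running minima. Hence $\mathbb P[\rho\ge k(\Lambda+1)]\le2^{-k}$, and $\mathbb E\rho\le2(\Lambda+1)$. It follows that
$$r_i\,\mathbb P_i[t_0<\tau]\le3K\Lambda.\tag{3}$$
Since $\sum_l\phi_l\le2r_i\mathbb P_i[t_0<\tau]$, this proves (d).

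**Step 5: a lower bound on $P$.** Given a path from $i$, put an independent loop in front of it. Let $b_j$ be the probability that the rule, applied to the longer path, selects the record $t_j$ of the original path.

If $p$ is the probability of returning to $i$, then a loop has $k$ excursions with probability $(1-p)p^k$, and $1/(1-p)=r_i\Gamma_{ii}$. Splitting a walk at its last visit to $i$ at or before the selected time therefore gives
$$P_{il}=r_i\Gamma_{ii}\,\mathbb E_i\sum_{j:\,t_j<\tau}b_j\,\mathbf 1[X_{t_j}=l].\tag{4}$$

Let $\vartheta=1-1/\Lambda$, and let $p_j\in\{1/\Lambda,1\}$ be the probability that $t_j$ is an anchor. A good loop adds at most $\Lambda$ records, all with keys at least $y$. Then $t_j$ is selected if it is the first anchor and $D\ge v_j-\min\{v_0,y\}$. Since $\vartheta^\Lambda\ge1/4$,
$$b_j\ge\frac{\vartheta^jp_j}{8\,(1+v_j-\min\{v_0,y\})}.$$

Put $d=1+v_{j_0}-\min\{v_0,y\}$. There are two cases.

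- For $j\le j_0$, we have $a_j\le1$ and $b_j\ge1/(16\Lambda d)$.
- For $j>j_0$, we have $a_j=\vartheta^{j-j_0}p_j/(v_j-v_{j_0})$. Also $d+v_j-v_{j_0}\le2d(v_j-v_{j_0})$, so $b_j\ge a_j/(32d)$.

In both cases $a_j/b_j\le16\Lambda d$. Cauchy–Schwarz and (4) now give
$$\sum_l\frac{\phi_l^2}{P_{il}}\le\frac{r_i}{\Gamma_{ii}}\,\mathbb E_i\sum_{j:\,t_j<\tau}\frac{a_j^2}{b_j}\le32K\Lambda\,r_i\,\mathbb E_i\big[d\cdot\mathbf 1[t_0<\tau]\big].$$
Finally, $v_0\le\bar\zeta_i\le\zeta_i+g_i/2$ and $y\ge\zeta_i-4g_i$, so $d\le1+5g_i+(v_{j_0}-v_0)$. By (3), the right side is at most $32K\Lambda\big(3K\Lambda(1+5g_i)+J_i\big)$. This proves (e). ∎

### 5.2 From Selection to Allocation

For weights $\lambda_{ij}\ge0$, let $L$ be the Laplacian $(Lf)_i=\sum_j\lambda_{ij}(f_i-f_j)$. We use the matrix-forest theorem (Chebotarev and Agaev, 2002). It concerns spanning forests with edges directed toward the roots, each weighted by the product of its edge weights. It states that $((I+L)^{-1})_{ji}$ is the fraction of the total weight carried by the forests in which the root of $j$'s tree is $i$.

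*Proof of Theorem 4.* Let $V$ be the maximum of $W(x)+A\langle s^2,x\rangle$ over $s$-robust allocations. We may assume $V\le\mathrm{OPT}\le\kappa$.

This is a feasible, bounded linear program. It has one envy constraint for each pair $(i,j)$ and each vertex of the box $\mu_i\pm s_i$. Apply duality, and combine the multipliers that belong to the same pair. We obtain $\lambda_{ij}\ge0$, vectors $u^{ij}$ in $\mu_i\pm s_i$, and prices $\pi\in\mathbb R^m$ with $\langle\pi,\nu\rangle=V$, such that
$$W(x)+A\langle s^2,x\rangle+\sum_{i,j}\lambda_{ij}\langle u^{ij},x_i-x_j\rangle\le\sum_i\langle\pi,x_i\rangle\quad\text{for all }x\ge0.\tag{5}$$

**Step 1: constraints on the multipliers.** Giving everyone one unit of type $k$ in (5) shows that $\pi_k\ge1$.

Let $L$ be the Laplacian of $\lambda$. The matrix $G=(I+L)^{-1}$ is stochastic; write $c_i=\sum_jG_{ji}$ for its column sums. We claim that
$$c_i\ge\frac1{2\kappa},\qquad G_{ii}\ge\frac1K\quad\text{with }K=2\kappa n.\tag{6}$$

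Let $\bar\mu_i=\langle\mu_i,\nu\rangle\ge1$ and $S=\operatorname{diag}(\bar\mu)$. Let $L^\circ$ be the Laplacian of the weights $\lambda^\circ_{ij}=\lambda_{ij}\langle u^{ij},\nu\rangle$. Giving $\nu$ to a single player in (5) shows that every column sum of $S+L^\circ$ is at most $\kappa$. Multiplying on the right by the nonnegative matrix $G^\circ=(S+L^\circ)^{-1}S=(I+S^{-1}L^\circ)^{-1}$, we find that every column sum of $G^\circ$ is at least $1/\kappa$.

Each weight $\lambda^\circ_{ij}/\bar\mu_i$ is within a factor $1\pm\frac1{4n}$ of $\lambda_{ij}$, and a forest has fewer than $n$ edges. So the matrix-forest theorem gives, entrywise,
$$G\ge\Big(\frac{4n-1}{4n+1}\Big)^nG^\circ\ge\frac{G^\circ}2 .$$
This proves the bound on $c_i$. The ratio $G_{ji}/G_{ii}$ is the probability of reaching $i$ from $j$, for the walk with rates $\lambda$ and stopping rate 1. Hence $G_{ii}\ge c_i/n$, which completes (6).

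**Step 2: conditioning the walk.** Let $Y$ be an optimal envy-free allocation. Put $U_i=\langle\mu_i,Y_i\rangle$ and $q_i=\langle\pi,Y_i\rangle$. Then $\sum_iU_i=\mathrm{OPT}$ and $\sum_iq_i=V$. By (1), $U_i\le\kappa^2/n$ and $q_i\ge1/(\kappa n)$.

Let $f_i=\mathbf 1[c_i\le\kappa^3]$ and $h=Gf\in[0,1]^n$. We have
$$\sum_i(1-h_i)q_i\ge\sum_l\frac{(1-f_l)c_l}{\kappa n}\ge\sum_l(1-f_l)U_l,$$
and consequently
$$\mathrm{OPT}-V\le\sum_if_iU_i-\sum_ih_iq_i.\tag{7}$$

Condition the walk to end at a state with $f_l=1$; this is Doob's $h$-transform. The conditioned walk lives on $\mathcal H=\{i:h_i>0\}$ and has
$$w_{ij}=\lambda_{ij}h_j/h_i,\qquad\chi_i=f_i/h_i .$$
No positive $\lambda_{ij}$ leads from outside $\mathcal H$ into $\mathcal H$. Hence, on $\mathcal H$, we have $B_{ij}=(I+L)_{ij}h_j/h_i$ and $\Gamma_{ij}=G_{ij}h_j/h_i$. In particular, $\Gamma_{ii}\ge1/K$.

Apply Lemma 5 with heights $\zeta_i=\lceil q_i/\eta\rceil$, where $\eta=\alpha/(4n\Lambda)$. Since $q_i\le\kappa$, some $\Lambda=O(\ln(2n/\alpha))$ meets the lemma's hypothesis.

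The conditioned walk from $j$ ends at $l$ with probability $G_{jl}f_l/h_j$. By (6) and (c),
$$\sum_ih_iJ_i\le2\kappa\sum_ic_ih_iJ_i=2\kappa\sum_jh_j\sum_i\Gamma_{ji}J_i\le4\kappa\sum_lc_lf_l\zeta_l=O(1/\eta).\tag{8}$$

**Step 3: testing the dual.** In (5), take $x_i=\sum_lQ_{il}Y_l$, where $Q_{il}=h_iP_{il}$ on $\mathcal H\times\mathcal H$ and $Q_{il}=0$ elsewhere.

The matrix $M=(I+L)Q$ has row sums $f_i$. By (a), its off-diagonal entries are nonpositive. Since $Y$ is envy-free,
$$W(x)+\sum_{i,j}\lambda_{ij}\langle\mu_i,x_i-x_j\rangle=\sum_{i,l}M_{il}\langle\mu_i,Y_l\rangle\ge\sum_if_iU_i.\tag{9}$$

To account for the difference between $u^{ij}$ and $\mu_i$, we first bound the variation of $h$. The Markov property gives $h_j\ge h_iG_{ji}/G_{ii}$. Therefore
$$\sum_j\lambda_{ij}(h_i-h_j)^+\le h_i\frac{(LG)_{ii}}{G_{ii}}=h_i\frac{1-G_{ii}}{G_{ii}}\le(K-1)h_i .$$
Also $\sum_j\lambda_{ij}(h_j-h_i)=h_i-f_i\le h_i$. So $\sum_j\lambda_{ij}|h_i-h_j|\le2Kh_i$, and hence
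$$\sum_j\lambda_{ij}|Q_{il}-Q_{jl}|\le h_i(F_{il}+2KP_{il}).\tag{10}$$

Put $\sigma_{il}=\langle s_i,Y_l\rangle$. By Cauchy–Schwarz and (1), $\langle s_i^2,Y_l\rangle\ge n\sigma_{il}^2/\kappa$. By (b), the right side of (5) is at most $\sum_ih_i\big(q_i+\eta(2\Lambda-g_i/2)\big)$. Combining these facts with (5), (7), (9) and (10) gives
$$\mathrm{OPT}-V\le\frac\alpha2-\frac\eta2\sum_ih_ig_i+\sum_{i,l}h_i\Big[(F_{il}+2KP_{il})\sigma_{il}-\frac{An}\kappa P_{il}\sigma_{il}^2\Big].\tag{11}$$

Each bracket is at most $\kappa(F_{il}+2KP_{il})^2/(4AnP_{il})$. By (e), (8) and $K=2\kappa n$, the last sum is at most
$$O\Big(\frac{n\Lambda^2}A\Big)\sum_ih_i(1+g_i)+O\Big(\frac\Lambda{A\eta}\Big).$$
For large $C_\kappa$, the first term of $A$ makes the first coefficient at most $\eta/2$. The second term of $A$ makes the second summand at most $\alpha/4$. The terms in $g_i$ then cancel, leaving
$$\mathrm{OPT}-V\le\frac\alpha2+\frac{\eta n}2+\frac\alpha4\le\alpha.\qquad∎$$

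### 5.3 The Price of Robustness

When all widths are equal, the same proof shows that a single long chain is essentially the worst case.

**Corollary 1.** *Let every entry of $s$ equal $\epsilon\le1/(4n)$. For every $m$ and $\mu$, some $s$-robust allocation has welfare at least $\mathrm{OPT}-O(n\epsilon\ln(n/\epsilon))$. If $n\ge8$, $m\ge2$ and $\kappa\ge2$, there is an instance on which every $s$-robust allocation loses at least $n\epsilon/144$.*

*Proof.* Derive (11) with $A=0$ and $\alpha=\epsilon$. Now $\sigma_{il}\le\kappa\epsilon/n$, so (d) bounds the last sum by $O(K\Lambda\epsilon)$.

For the lower bound, use Definition 3 with $\Delta=\epsilon$ and all bits zero. A robust allocation is envy-free for every choice of the bits, so all its $y_i$ are equal. Lemmas 1 and 4 give the loss. ∎

## 6 A Lower Bound for Long Horizons

The second term of the regret comes from a chain of one-way envy constraints. Each player in the chain has an unknown value for items that only the next player ought to receive.

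**Theorem 6.** *Let $n$ and $m$ exceed a suitable absolute constant, and let $\kappa\ge7$ and $\delta\le1/T$. For an absolute constant $c>0$, every $\delta$-envy-free algorithm has, on some instance,*
$$R(T)\ge c\min\big\{T/n,\ (n^2m)^{1/3}T^{2/3}\big\}-9.$$

**Definition 4 (Prior over instances).** Let $N=\lfloor n/3\rfloor$ and $H=n-2N$. Put $N$ players at level 0, one player at each level $1,\dots,H$, and $N$ players at level $H+1$. Set
$$b=\frac{\lfloor m/200\rfloor}m,\qquad\rho=\frac N{N+2},\qquad\eta=\frac1{2000N^2},\qquad p=\frac1{\min\{n,m\}},$$
and fix $\epsilon\in(0,\eta]$.

There are $bm$ *special* types, $bm$ types of *color* 0 and $bm$ of color 1. The other types are *plain*. The own color of level $i$ is $i\bmod2$.

A pair $(i,k)$ is *hidden* if $1\le i<H$ and type $k$ has the own color of level $i+1$. Each hidden pair has an independent bit $\omega_{ik}$ with mean $p$. For all other pairs, $\omega_{ik}=0$. Define vectors $u_i$ as follows.

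| Type $k$ | $u_{ik}$ for $0\le i\le H$ | $u_{H+1,k}$ |
|---|---|---|
| plain | $1$ | $1$ |
| special | $2-\rho^i$ | $2-\rho^H/3$ |
| colored | $2$ for the own color, otherwise $2-\eta-\epsilon\omega_{ik}$ | $(4+N\eta+u_{Hk})/3$ |

The means are $u_0$ at level 0, $2u_i$ at level $i\in[H]$, and $3u_{H+1}$ at level $H+1$. They all lie in $[1,7]$.

Let $\pi_k$ equal $2$, $4$ and $4+N\eta$ on plain, special and colored types respectively, and let $V_0=\langle\pi,\nu\rangle$. Naming the players at levels $1,\dots,H$ by their levels, define
$$Z(x)=\sum_{(i,k)\text{ hidden}}\omega_{ik}\,x_{i+1,k},\qquad X(x)=\sum_{(i,k)\text{ hidden}}x_{ik}.$$
So $Z$ measures how well $x$ exploits the hidden bits, and $X$ is the probability that it observes a hidden pair.

**Lemma 6.** *Every envy-free allocation satisfies $W(x)\le V_0+N\epsilon Z(x)-N\eta X(x)$.*

*Proof.* Add to $W(x)$ the nonnegative quantity
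$$\sum_{j\text{ at level }0}\langle u_0,x_j-x_1\rangle+N\sum_{i=1}^{H-1}\langle u_i,x_i-x_{i+1}\rangle+\sum_{j\text{ at level }H+1}\langle u_H,x_H-x_j\rangle.\tag{12}$$
We compute the coefficient of each player's bundle in the sum.

- At level 0 it is $2u_0\le\pi$, with equality on plain types.
- At level $H+1$ it is $3u_{H+1}-u_H=\pi$.
- At level $i\in[H]$ it is $2u_i+N(u_i-u_{i-1})$. This equals $\pi_k$ on plain and special types, and $\pi_k+N\epsilon\omega_{i-1,k}$ on the own color. On the other color it is at most $\pi_k-N\eta$.

Summing over players proves the lemma. ∎

The next lemma, proved in Appendix B, shows that knowing the bits is valuable.

**Lemma 7.** *There are an absolute constant $z_0\in(0,1)$ and a function $Z^*\in[0,1]$ of the bits such that $\mathrm{OPT}\ge V_0+N\epsilon Z^*$ and $\mathbb EZ^*\ge z_0$.*

By (1), every entry of an envy-free allocation is at most $\bar x=7/\max\{n,m\}$. Let $\tilde x^t$ be $x^t$ with its entries truncated at $\bar x$. Let $S=\mathbb E\sum_tX(x^t)$ be the expected number of observations of hidden pairs.

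**Lemma 8.** *In every round, $\mathbb EZ(\tilde x^t)\le4p+196\,\epsilon^2S/(nm)$.*

*Proof.* Fix a hidden pair $(i,k)$, and let $N_{ik}$ count its observations over all rounds. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history given $\omega_{ik}=0$ and $\omega_{ik}=1$. Write $\varrho=d\mathbb P_1/d\mathbb P_0$.

The bit shifts one Gaussian mean by $2\epsilon$. The chain rule for relative entropy, together with convexity over the other bits, gives
$$\mathbb E_0[\varrho-1-\ln\varrho]=\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2\epsilon^2\,\mathbb E_0N_{ik}.$$
Every $\varrho>0$ satisfies $\varrho\le2+7(\varrho-1-\ln\varrho)$. Therefore
$$\mathbb E_1\tilde x^t_{i+1,k}\le2\,\mathbb E_0\tilde x^t_{i+1,k}+14\,\bar x\epsilon^2\,\mathbb E_0N_{ik}.$$
Multiply by $p$ and sum over hidden pairs. The lemma follows because $\mathbb E_0\le2\mathbb E$ on nonnegative variables and $p\bar x=7/(nm)$. ∎

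*Proof of Theorem 6.* By Lemmas 6 and 7, every envy-free round satisfies
$$\mathrm{OPT}-W(x^t)\ge N\epsilon\big(Z^*-Z(\tilde x^t)\big)+N\eta X(x^t).$$
In any other round, this inequality fails by at most 9. Since $\delta T\le1$, the regret averaged over the prior is at least
$$N\epsilon\sum_t\big(z_0-\mathbb EZ(\tilde x^t)\big)+N\eta S-9 .$$

Take $n$ and $m$ large enough that $4p\le z_0/4$, and choose
$$\epsilon=\min\Big\{\eta,\ \Big(\frac{\eta z_0nm}{1600\,T}\Big)^{1/3}\Big\}.$$
If $S\le z_0nm/(800\epsilon^2)$, Lemma 8 gives regret at least $z_0TN\epsilon/2-9$. Otherwise $N\eta S\ge2TN\epsilon$, and $Z\le1$ gives regret at least $TN\epsilon-9$. Substituting the values of $\epsilon$ and $\eta$ proves the theorem. ∎

*Proof of Theorem 1.* The upper bound follows from Theorems 2 and 3 and from $R(T)\le\kappa T$. If $T\le n^5m$, then $\sqrt{n^3mT}$ is the larger of its two terms, and Theorem 5 matches the bound up to a factor $\tilde O(\sqrt m)$. If $T\ge n^5m$, then $(n^2m)^{1/3}T^{2/3}$ is the larger term. It is also at most $T/n$, so Theorem 6 matches it. ∎

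## Appendix A. Missing Proofs for the Upper Bound

*Proof of Lemma 2.* Draw an i.i.d. sequence of values for each pair in advance. The mean of its first $N$ terms misses $\mu_{ik}$ by more than $\sqrt{2\gamma/N}$ with probability at most $2e^{-\gamma}$. A union bound over pairs and over $N\le T$ proves the first claim.

The warm-up ends once every pair has $N_0=\lceil128n^2\gamma\rceil$ observations. After $2nmN_0$ uniform rounds, a Chernoff bound shows that some pair falls short with probability at most $nm\,e^{-N_0/4}\le\delta$. So the expected length is at most $2nmN_0+\delta T$. ∎

## Appendix B. Missing Proofs for the Long-Horizon Lower Bound

*Proof of Lemma 7.* We build an allocation in which all players at level $i$ hold the same bundle $x_i$. Note that $1/400\le b\le1/200$.

**Colored types.** Call a hidden pair $(i,k)$ *usable* if $\omega_{ik}=1$, at most $4mp$ other bits with the same $i$ equal 1, and at most $4np$ other bits with the same $k$ equal 1. By Markov's inequality, each hidden pair is usable with probability at least $p/2$.

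For each usable pair, give mass $b/(5\max\{n,m\})$ of type $k$ to player $i+1$. Since $mp,np\ge1$, each player receives at most $b/n$, and at most $b/m$ of each type is used. Divide the remaining colored mass equally within level $H+1$. With $Z^*=Z(x)$,
$$\mathbb EZ^*\ge(H-1)\,bm\cdot\frac p2\cdot\frac b{5\max\{n,m\}}\ge\frac{b^2}{40}.$$
So we may take $z_0=1/(40\cdot400^2)$.

**Special types.** Give special mass $ib/(4NH)$ to level $i$, for $0\le i\le H$. This uses at most $b/4$. Divide the rest equally within level $H+1$. A player's special mass then rises by at least $b/(8N^2)$ from each level to the next.

**Plain types.** Choose the plain masses so that their total is $1-3b$ and
$$\langle u_h,x_h-x_{h+1}\rangle=0\qquad\text{for }0\le h\le H.\tag{13}$$
These equations have a unique real solution. We check below that it is nonnegative.

**Envy-freeness.** By (13), for $j>i$ and for $j<i$ respectively,
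$$\langle u_i,x_i-x_j\rangle=\sum_{h=i+1}^{j-1}\langle u_h-u_i,x_{h+1}-x_h\rangle,\qquad\langle u_i,x_i-x_j\rangle=\sum_{h=j}^{i-1}\langle u_i-u_h,x_{h+1}-x_h\rangle.$$
We show that every summand is nonnegative. Plain types contribute nothing. Special values increase with the level, and $\rho^H\ge e^{-3}\ge1/21$. Each bundle has colored mass at most $2b/N$.

- If $i\le H$, the special values of levels $i$ and $h$ differ by at least $1/(21N)$, and their colored values by at most $2\eta$. The summand is at least $b/(168N^3)-8\eta b/N\ge0$.
- If $i=H+1$, the special values differ by at least $2/63$, and the colored values by at most $N\eta$. The summand is at least $b/(252N^2)-4\eta b\ge0$.

**Nonnegativity.** Each bundle has non-plain mass at most $3b/N$, and all entries of the $u_i$ are at most 3. The envy inequalities therefore imply that any two plain masses differ by at most $9b/N\le36b/n$. This is less than their average, $(1-3b)/n$, so they are all positive.

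**Welfare.** By (13), the quantity (12) vanishes. Every type that a player holds has coefficient exactly $\pi_k$ in the proof of Lemma 6, except for the mass assigned through usable pairs, which has coefficient $\pi_k+N\epsilon$. Hence $W(x)=V_0+N\epsilon Z^*$. ∎
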